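# Beyond Invertibility: Uniform Approximation of Continuous Dynamics through Symplectic Lifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symplectic lift models an open mechanical system by placing its state on the zero section of a cotangent bundle, applying a symplectic map, and reading off the base point. The existing approximation theory assumes that the transition already has a symplectic realization. This is guaranteed locally for smooth invertible dynamics, but sticking friction and plastic impacts are not invertible. We remove the assumption. We prove that every continuous deformation of a compact subset of $\mathbb R^d$ is followed, to any uniform accuracy, by the base projection of a Hamiltonian isotopy of $T^*\mathbb R^d$. Consequently, the lifted predictors of CaLiSym approximate every continuous transition on a compact set, without further coordinates. When the state space is an open subset of Euclidean space, homotopy is the only obstruction to approximation by Hamiltonian lifts. One autonomous Hamiltonian flow can also follow all iterates of a continuous self-map of a compact set without re-embedding. The uniform norm cannot in general be strengthened: if the state has at least four more coordinates than the ports, an explicit quadratic transition stays at positive $C^1$ distance from every lifted predictor. The results are qualitative and give no bound on network size.

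## I. Introduction

Mechanical systems routinely forget their past. A block of unit mass sliding against a dry friction force $\mu$ stops within time $\Delta t$ whenever $|p|\le\mu\Delta t$. On this region its transition is
$$(q,p)\longmapsto\Big(q+\frac{p|p|}{2\mu},\,0\Big),$$
which collapses an open set onto a line. A foot that lands without bouncing loses information in the same way. Any general model of robot contact has to accommodate such maps.

Symplectic networks are invertible by design. CaLiSym [1] reconciles them with open systems by doubling the variables. The state and its ports become the base point of a cotangent bundle, the fiber is initialized at zero, and the prediction is read from the base after one symplectic step. The approximation statement in [1, Appendix C] assumes that some smooth symplectic map realizes the true transition in this way. The sufficient condition offered there is local invertibility, so the theory leaves out the contact phenomena that motivate the architecture.

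The difficulty is geometric. An unconstrained invertible network can keep a copy of its input and use the embedding $x\mapsto(f(x),x)$. A symplectic network must carry the zero section to a *Lagrangian* embedding, and this embedding is Lagrangian only when $Df$ is symmetric. Lagrangian immersions with approximately the right projection are plentiful. However, they have half the ambient dimension, so their transverse double points survive perturbation. An invertible map cannot create even one such point.

It is therefore natural to ask whether symplecticity of the lift excludes any behavior of the visible system. We show that, in the uniform norm on compact subsets of Euclidean space, it excludes no continuous transition.

### A. Contributions

- **A tracking theorem.** Every continuous homotopy of a compact set $K\subset\mathbb R^d$ that starts at the inclusion is uniformly followed by the projection of a Hamiltonian isotopy (Theorem 1). In particular, every continuous map from a $d$-cube to $\mathbb R^d$ is a uniform limit of projections of embedded Lagrangian cubes.
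- **Universality without a realization assumption.** Lifted GRB-SympNets approximate every continuous transition on a compact set, with arbitrarily small drift from the data section (Theorem 2).
- **Topology and long horizons.** On open subsets of $\mathbb R^d$, the approximable maps are exactly those homotopic to the inclusion (Theorem 3). For continuous self-maps of compact sets, one Hamiltonian flow follows all iterates without re-embedding (Theorem 4).
- **Limits of the result.** With $N$ state coordinates and $M$ port coordinates, $C^1$ universality fails when $N\ge M+4$ (Theorem 5). Without ports, the doubled dimension is optimal for $N=2,4,8$ (Proposition 6).

## II. Related Work

### A. Approximation by Symplectic Networks

Turaev's approximation by Hénon-like maps [2] underlies the universality of SympNets [3]. Tapley [4] introduced generalized-ridge layers and proved their density by splitting methods. Recent extensions treat symplectic embeddings [5], conformally symplectic maps [6] and forced Hamiltonian flows [7]. In each case the target is injective and has a prescribed structure. Our targets are arbitrary continuous maps, and the main task is to construct a symplectic map for the network to approximate.

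### B. Non-Invertible Maps in Augmented Spaces

Hwang [8] relates the minimum width of deep networks to approximation by projections of smooth embeddings, and shows that planar maps require four dimensions. Zakwan, d'Angelo and Ferrari-Trecate [9] obtain universality for Hamiltonian deep networks by accumulating a general shallow network $g$ in the second half of a doubled state. The corresponding shear $(x,y)\mapsto(x,y+g(x))$ preserves the canonical form only when $g$ is a gradient. Here the entire map preserves that one fixed form.

### C. Flexibility and Rigidity of Lagrangians

Lagrangian immersions satisfy the $C^0$-dense h-principle of Gromov and Lees, and so do isotropic embeddings below the middle dimension [10]. For Lagrangian embeddings of open manifolds, the classical method compresses the domain toward a lower-dimensional core, which loses uniform control over the domain. Closed embedded Lagrangians exhibit rigidity, both under uniform limits [11] and under projection to the base [12].

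Two known ideas enter our proof. The first is that stabilization makes Legendrians flexible, as shown by Fuchs and Tabachnikov [13] and by Murphy [14]. Our Lemma 2 is an explicit instance of this principle, proved directly in the parametric form we need. The second is that a Legendrian isotopy traces out a Lagrangian after an exponential stretch, as in Eliashberg–Gromov [15] and Chantraine [16]. The closest approximation result we know is due to Dimitroglou Rizell [17], who approximates two-dimensional totally real concordances by Lagrangian ones after stabilization. We alternate the two ideas in an induction on dimension, which controls the whole base projection for an arbitrary continuous target.

## III. Lifted Dynamics and Symplectic Geometry

### A. Symplectic Formalism

We use base–fiber coordinates $(b,\zeta)$ on $T^*\mathbb R^n$, with
$$\Omega=\sum_i db_i\wedge d\zeta_i,\qquad \pi(b,\zeta)=b .$$
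A Hamiltonian $H$ generates the vector field defined by $\Omega(X_H,\cdot)=dH$. A *Hamiltonian isotopy* $\Phi_s$, $0\le s\le1$, is the flow of a smooth, compactly supported, time-dependent Hamiltonian, with $\Phi_0=\mathrm{id}$. An embedding $\iota$ of an $n$-dimensional domain is *Lagrangian* if $\iota^*\Omega=0$, that is, if $\iota^*(\zeta\cdot db)$ is closed.

### B. Legendrian Formalism

Adding an action coordinate gives $J^1\mathbb R^n=T^*\mathbb R^n\times\mathbb R$, with the one-form
$$\alpha=dz-\zeta\cdot db .$$
An embedding $\Lambda$ of an $n$-dimensional domain is *Legendrian* if $\Lambda^*\alpha=0$. Its *front* is its $(b,z)$-component. If $\Phi$ is a symplectomorphism of $T^*\mathbb R^n$, then $\Phi^*(\zeta\cdot db)=\zeta\cdot db+dG$ for some function $G$, and
$$\widehat\Phi(b,\zeta,z)=\big(\Phi(b,\zeta),\,z+G(b,\zeta)\big)\tag{1}$$
is a diffeomorphism preserving $\alpha$.

## IV. Methods

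The construction alternates between two problems: prescribing the base projection of a Lagrangian, and prescribing the front of a Legendrian. A front in dimension $n$ has $n+1$ coordinates, and these become the base coordinates in the next dimension.

### A. Problem Setting

Let $x\in\mathbb R^N$ be the physical state, let $e\in\mathbb R^M$ be the ports, and put $d=N+M$. In the base–fiber coordinates of [1], the data are embedded as $b=(x,e)$, $\zeta=0$. A symplectic map $\Phi$ of $T^*\mathbb R^d$ induces the *lifted predictor*
$$\widehat f(x,e)=\Pi\,\Phi\big((x,e),0\big),\tag{2}$$
where $\Pi$ returns the first $N$ base coordinates. We want to determine the uniform closure of these predictors.

The induction requires families. A *cube* is $C=[-R,R]^n$. Parameters $\theta$ range over a finite product $\Theta$ of compact intervals, and $\Theta_0\subset\Theta$ is closed. A property holds *near $\Theta_0$* if it holds for all $\theta$ in some neighborhood of $\Theta_0$. This neighborhood may shrink from one step to the next. Smooth families are jointly smooth in all variables. We write $u_+=\max(u,0)$.

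### B. Coiled Rays

The basic building block is a plane curve that stays near an axis while accumulating action at a prescribed rate.

**Lemma 1.** *Let $\kappa\ne0$, $\delta>0$ and $L\ge0$. There is a smooth immersion $\gamma=(a,c):\mathbb R\to\mathbb R^2$, with action $S(u)=\int_0^u c\,da$, such that:*

1. *$\gamma(u)=(u,0)$ and $S(u)=0$ for $u\le0$;*
2. *$|a(u)-u|$, $|c(u)|$ and $|S(u)-\kappa u_+|$ are less than $\delta$ for all $u$;*
3. *if $\gamma(u)=\gamma(v)$ and $u\ne v$, then $|S(u)-S(v)|>L|u-v|$.*

*Proof.* Choose $0<\ell<\delta$ with $|\kappa|\ell+2\ell^2<\delta$. In $(0,\ell)\times(-\ell,\ell)$, take a smooth convex closed curve $O$ that lies on one side of the horizontal axis and meets it in a segment $I$ of positive length. Orient $O$ to run along $I$ from left to right. By choosing the side and compressing vertically, arrange that
$$\oint_O c\,da=\kappa\ell/q$$
for some positive integer $q$.

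On $[0,\ell]$, let $\gamma$ follow the axis from $(0,0)$ to the midpoint of $I$, go $q$ times around $O$, and continue along the axis to $(\ell,0)$. This path is smooth because $O$ and the axis agree along $I$. The parameters mapped into $O$ form an interval $J$. Choose a regular parametrization with $\gamma(u)=(u,0)$ near the endpoints, and with $J$ so short that $L|J|<|\kappa|\ell/q$. Extend by $\gamma(u+\ell)=\gamma(u)+(\ell,0)$ for $u\ge0$, and by property 1 for $u\le0$.

Each period adds action $\kappa\ell$, and an incomplete turn contributes at most $2\ell^2$ in absolute value. Hence $|S(u)-\kappa u_+|\le|\kappa|\ell+2\ell^2$. Since $|a(u)-u|\le\ell$ and $|c(u)|\le\ell$, property 2 follows.

Two distinct parameters with the same image lie in one translate of $J$ and are separated by a positive whole number of turns. Their actions therefore differ by at least $|\kappa|\ell/q>L|J|$. ∎

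### C. Legendrian Approximation of Graphs

We next prescribe the action coordinate while keeping the fiber small. One family of coils handles a function that increases in $x_1$. A general function requires an ascending family nested inside a descending one. Property 3 keeps the result embedded.

**Lemma 2.** *Let $n\ge1$, and let $h:\mathbb R^n\times\Theta\to\mathbb R$ be smooth with $h_\theta\equiv0$ near $\Theta_0$. For every cube $C$ and $\delta>0$, there is a smooth family of Legendrian embeddings $\Lambda_\theta:C\to J^1\mathbb R^n$ such that*
$$|\Lambda_\theta(x)-(x,0,h_\theta(x))|<\delta$$
*on $C\times\Theta$, and $\Lambda_\theta(x)=(x,0,0)$ near $\Theta_0$.*

*Proof.* Write $x=(x_1,x')$, and split $b$ and $\zeta$ in the same way.

**Splitting the function.** After a cutoff outside $C$, assume that $h$ has compact support. Fix $\kappa\ge1$ with $|\partial_1h|\le\kappa/2$, and fix $W>R+\sup|h|$. Let $U\supset\Theta_0$ be an open set of parameters on which $h_\theta\equiv0$. Choose a smooth function $w:\Theta\to[-W,W]$ equal to $W$ near $\Theta_0$ and to $-W$ outside $U$. Set
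$$u=x_1-w(\theta),\qquad \psi_\theta(x)=h_\theta(x)+\kappa u .$$
Then $\kappa/2\le\partial_1\psi_\theta\le3\kappa/2$, and on $C$ we have
$$h_\theta=(\psi_\theta)_+-\kappa u_+ .\tag{3}$$
Indeed, both sides vanish for $\theta\in U$, while $u$ and $\psi_\theta$ are positive for $\theta\notin U$. Near $\Theta_0$, both $u$ and $\psi_\theta$ are negative on $C$. Define the continuous graph
$$\Gamma_\theta(x)=\big(x,0,\psi_\theta(x)_+\big).$$

**The descending coil.** Take $\gamma=(a,c)$ and $S$ from Lemma 1 with rate $-\kappa$, tolerance $\delta/4$ and $L=3\kappa/2$.

On the interval $|u|\le R+W+1$, extend $\gamma$ to an area-preserving immersion $j=(j_1,j_2)$ of a thin strip, with $j(u,0)=\gamma(u)$. To do this, start from $j^0(u,s)=\gamma(u)+s\nu(u)$, where $\nu$ is the positive unit normal, and replace $s$ by the coordinate $\xi=\int_0^s\det Dj^0(u,s')\,ds'$.

The form $j_2\,dj_1-\xi\,du$ is closed and restricts to $dS$ on $\{\xi=0\}$. It thus has a primitive $G$ with $G(u,0)=S(u)$. Define
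$$E_\theta(b,\zeta,z)=\big((w(\theta)+j_1,\,b'),\ (j_2,\zeta'),\ z+G\big),$$
where $j$ and $G$ are evaluated at $(b_1-w(\theta),\zeta_1)$. This is a local diffeomorphism near $\Gamma_\theta(C)$, and $E_\theta^*\alpha=\alpha$. Moreover,
$$E_\theta\Gamma_\theta(x)=\big((w(\theta)+a(u),x'),\ (c(u),0),\ \psi_\theta(x)_++S(u)\big).$$
By (3) and property 2, this point is within $\delta/2$ of $(x,0,h_\theta(x))$.

The map $E_\theta$ is injective on $\Gamma_\theta(C)$. Suppose that $E_\theta\Gamma_\theta(x)=E_\theta\Gamma_\theta(\tilde x)$. Then $x'=\tilde x'$, $\gamma(u)=\gamma(\tilde u)$, and
$$|S(u)-S(\tilde u)|=|\psi_\theta(x)_+-\psi_\theta(\tilde x)_+|\le\tfrac{3\kappa}{2}|u-\tilde u| .$$
Property 3 forces $u=\tilde u$.

It follows that $E_\theta$ is injective on the $\rho$-neighborhood of $\Gamma_\theta(C)$, for some $\rho>0$ independent of $\theta$. Otherwise, compactness would give pairs of distinct points with equal images converging to two points of a single $\Gamma_\theta(C)$. The two limits would coincide by the preceding paragraph. This contradicts the local injectivity of $(\theta,P)\mapsto(\theta,E_\theta(P))$.

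**The ascending coil.** Take $(a_1,c_1)$ and $S_1$ from Lemma 1 with rate $1$, tolerance $\delta_1$ and $L=0$. By property 3, the map
$$(v,x')\longmapsto\big((a_1(v),x'),\ (c_1(v),0),\ S_1(v)\big)$$
is an injective Legendrian immersion of $\mathbb R^n$.

The map $\chi_\theta(x)=(\psi_\theta(x),x')$ is a diffeomorphism of $\mathbb R^n$. Transporting the immersion through this change of base coordinates gives a smooth family of Legendrian embeddings of $C$:
$$\Lambda^1_\theta(x)=\big(Y,\ c_1(\psi_\theta(x))\nabla\psi_\theta(Y),\ S_1(\psi_\theta(x))\big),\qquad Y=\chi_\theta^{-1}\big(a_1(\psi_\theta(x)),x'\big).$$
We have $|Y-x|\le2\delta_1/\kappa$, and $\nabla\psi_\theta$ is uniformly bounded. Hence $\Lambda^1_\theta\to\Gamma_\theta$ uniformly on $C\times\Theta$ as $\delta_1\to0$.

**Composition.** For sufficiently small $\delta_1$, the image of $\Lambda^1_\theta$ lies in the $\rho$-neighborhood above. Then $\Lambda_\theta=E_\theta\circ\Lambda^1_\theta$ is a Legendrian embedding, and it satisfies the required estimate after decreasing $\delta_1$ further. Near $\Theta_0$, only negative parameters of the two rays occur, so property 1 gives $\Lambda_\theta(x)=(x,0,0)$. ∎

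### D. Induction on the Dimension

**Lemma 3.** *The following statements hold for all $n\ge0$, all cubes $C\subset\mathbb R^n$, all pairs $(\Theta,\Theta_0)$ and all $\varepsilon>0$.*

**(A$_n$)** *Let $F:C\times\Theta\to\mathbb R^n$ be continuous, with $F_\theta(x)=x$ near $\Theta_0$. There is a smooth family of Lagrangian embeddings $\iota_\theta:C\to T^*\mathbb R^n$ with $|\pi\iota_\theta-F_\theta|<\varepsilon$, and with $\iota_\theta(x)=(x,0)$ near $\Theta_0$.*

**(B$_n$)** *Let $(F,g):C\times\Theta\to\mathbb R^n\times\mathbb R$ be continuous and equal to $(x,0)$ near $\Theta_0$. There is a smooth family of Legendrian embeddings $C\to J^1\mathbb R^n$ whose fronts are within $\varepsilon$ of $(F_\theta,g_\theta)$, and which equal $(x,0,0)$ near $\Theta_0$.*

*Proof.* Statement (A$_0$) is trivial, and (B$_0$) is the smoothing of a continuous function. It suffices to prove two implications.

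**(A$_n$) implies (B$_n$) for $n\ge1$.** Let $C'$ be a larger cube. Extend the displacement $F_\theta(x)-x$ to $C'$ using the nearest-point retraction onto $C$. Choose a smooth function $\beta:[0,1]\to[0,1]$ that vanishes near $0$ and has $\beta(1)=1$. Apply (A$_n$) on $C'$ to
$$x+\beta(s)\big(F_\theta(x)-x\big),$$
with parameters $(\theta,s)$ and closed set $(\Theta_0\times[0,1])\cup(\Theta\times\{0\})$.

Isotopy extension in $s$ (Appendix A) gives a smooth family of symplectomorphisms $\Phi_\theta$ of $T^*\mathbb R^n$. For $x\in C$, they satisfy
$$|\pi\Phi_\theta(x,0)-F_\theta(x)|<\varepsilon/3,$$
and $\Phi_\theta(x,0)=(x,0)$ near $\Theta_0$.

Form $\widehat\Phi_\theta$ as in (1), with the primitive normalized by $G_\theta(0,0)=0$. It depends smoothly on $\theta$. Near $\Theta_0$, we have $G_\theta(x,0)=0$ on $C$, because both $\zeta\cdot db$ and its pullback restrict to zero there. We can therefore choose a smooth $h$, vanishing near $\Theta_0$, such that
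$$|h_\theta(x)+G_\theta(x,0)-g_\theta(x)|<\varepsilon/3\quad\text{on }C\times\Theta .$$

Let $\Lambda_\theta$ be given by Lemma 2. As $\delta\to0$, the Legendrian embeddings $\widehat\Phi_\theta\circ\Lambda_\theta$ converge uniformly to
$$\big(\Phi_\theta(x,0),\ h_\theta(x)+G_\theta(x,0)\big).$$
They equal $(x,0,0)$ near $\Theta_0$. A small $\delta$ gives (B$_n$).

**(B$_n$) implies (A$_{n+1}$) for $n\ge0$.** Write the points of the $(n+1)$-cube as $(x,t)\in C\times[-R,R]$, and the target as $F=(F',F_{n+1})$. Apply (B$_n$) to $(F',F_{n+1}-t)$, with parameters $(t,\theta)$ and closed set $[-R,R]\times\Theta_0$. Then add $t$ to the action coordinate.

This gives a smooth map $(b,\zeta,z)$ of $(x,t,\theta)$ that is a Legendrian embedding in $x$. Its front is within $\varepsilon/2$ of $F$, and it equals $(x,0,t)$ near $\Theta_0$. For fixed $\theta$,
$$dz-\zeta\cdot db=\eta\,dt,\qquad \eta:=\partial_tz-\zeta\cdot\partial_tb .$$

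For $\lambda>0$, define a map into $T^*\mathbb R^{n+1}$ by
$$\bar b=\big(b,\ z+\eta/\lambda\big),\qquad \bar\zeta=e^{\lambda t}(-\zeta,\ 1).\tag{4}$$
It pulls $\Omega$ back to zero, since
$$\bar\zeta\cdot d\bar b=e^{\lambda t}\big(\eta\,dt+d\eta/\lambda\big)=d\big(e^{\lambda t}\eta/\lambda\big).$$

The last fiber coordinate in (4) determines $t$ smoothly. Hence (4) is an embedding as soon as every slice $x\mapsto(b,\zeta,z+\eta/\lambda)$ is an embedding. As $\lambda\to\infty$, these slices converge in $C^1$ to the Legendrian embeddings, uniformly over the compact set of parameters $(t,\theta)$. Embeddings of a compact cube form a $C^1$-open set. Thus, for large $\lambda$, (4) is a Lagrangian embedding for every $\theta$.

Near $\Theta_0$ we have $\eta=1$, so (4) becomes $\bar b=(x,t+1/\lambda)$, $\bar\zeta=(0,e^{\lambda t})$. Let $\mathbf v$ be the last basis vector of $\mathbb R^{n+1}$. Compose the entire family with the symplectomorphism
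$$(\bar b,\bar\zeta)\longmapsto\big(\bar b-\mathbf v/\lambda,\ \ \bar\zeta-e^{\lambda\bar b_{n+1}-1}\,\mathbf v\big),$$
which is a gradient shear followed by a translation. The resulting family equals $((x,t),0)$ near $\Theta_0$. Its base projection differs from $F$ by at most $\varepsilon/2+(1+\sup|\eta|)/\lambda$, which is less than $\varepsilon$ for large $\lambda$. ∎

## V. Results

We use the construction to answer three questions:

1. Which transitions can a symplectic lift approximate uniformly?
2. Do the topology of the state space or the removal of re-embedding restrict the answer?
3. Can the norm be strengthened, or the lifted dimension reduced?

### A. Tracking Continuous Homotopies

**Theorem 1.** *Let $K\subset\mathbb R^d$ be compact, and let $f_s:K\to\mathbb R^d$, $0\le s\le1$, be a continuous homotopy with $f_0(x)=x$. For every $\varepsilon>0$, there is a Hamiltonian isotopy $\Phi_s$ of $T^*\mathbb R^d$, supported in $\{|\zeta|<\varepsilon\}$, such that*
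$$|\pi\Phi_s(x,0)-f_s(x)|<\varepsilon\qquad\text{for all }x\in K,\ s\in[0,1].$$

*Proof.* After an arbitrarily small change of the time parameter, assume that $f_s(x)=x$ for $s$ near $0$. Choose cubes with $K\subset C\subset\operatorname{int}C'$. By the Tietze theorem, extend the homotopy to $C'$ with the same property. Apply (A$_d$) with $\Theta=[0,1]$ and $\Theta_0=\{0\}$, and then Appendix A. This gives a Hamiltonian isotopy with the required base estimate.

Replace its Hamiltonian $H_s$ by $c\,H_s(b,\zeta/c)$, where $c>0$. This conjugates the flow by $(b,\zeta)\mapsto(b,c\zeta)$, so it leaves $\pi\Phi_s(x,0)$ unchanged. For small $c$, the support lies in $\{|\zeta|<\varepsilon\}$. ∎

### B. Universality of Lifted Predictors

The GRB-SympNets of [1] are recalled in Appendix B. Their depth and spline grids may depend on the target and the accuracy.

**Theorem 2.** *Let $K\subset\mathbb R^N\times\mathbb R^M$ be compact, with $M\ge0$, and let $f:K\to\mathbb R^N$ be continuous. Fix a ridge dimension $1\le m\le N+M$ and a spline degree at least three. For every $\varepsilon>0$, there is a GRB-SympNet $\Phi$ on $T^*\mathbb R^{N+M}$ with*
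$$\big|\Phi\big((x,e),0\big)-\big((f(x,e),e),0\big)\big|<\varepsilon\qquad\text{for all }(x,e)\in K.$$

*Proof.* Apply Theorem 1, with tolerance $\varepsilon/3$, to the homotopy $\big((1-s)x+sf(x,e),\,e\big)$. The support condition keeps the fiber component of each trajectory below $\varepsilon/3$. By Appendix B, a network approximates the time-one map within $\varepsilon/3$ on $K\times\{0\}$. ∎

*Training and rollout.* The estimate controls the prediction error and the section penalty of [1] simultaneously. If $f$ is continuous on all of $\mathbb R^N\times\mathbb R^M$, it also controls the re-embedded rollout over any fixed horizon, for initial states and ports in compact sets. One applies the theorem on a compact neighborhood of the reachable set and uses uniform continuity. For an impact map with jumps, the theorem applies on every compact set where the map is continuous.

### C. State Spaces with Topology

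**Theorem 3.** *Let $X\subset\mathbb R^d$ be open, let $K\subset X$ be compact, and let $f:K\to X$ be continuous. The following are equivalent:*

1. *$f$ is a uniform limit of maps $x\mapsto\pi\Phi_1(x,0)$, where $\Phi_s$ is a Hamiltonian isotopy of $T^*X$.*
2. *$f$ is homotopic in $X$ to the inclusion of $K$.*

*Proof.* Each map in statement 1 is homotopic to the inclusion through $\pi\Phi_s(\cdot,0)$. Once it is close enough to $f$, the straight homotopy between them stays in $X$. This proves statement 2.

Conversely, apply Theorem 1 to a homotopy in $X$, with $\varepsilon$ smaller than the distance from its image to $\mathbb R^d\setminus X$. The trajectories of $K\times\{0\}$ then project into a compact subset of $X$. Multiply the Hamiltonian by a function of $b$ that has compact support in $X$ and equals one near this subset. Those trajectories are unchanged. ∎

*Robot state spaces.* The statement is invariant under diffeomorphisms of $X$. It covers $X=T^*\mathcal Q\times\mathbb R^M$ for $\mathcal Q=\mathbb T^a\times\mathbb R^c$, because $T^*S^1\cong\mathbb R^2\setminus\{0\}$.

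It also covers the floating-base case $\mathcal Q=SE(3)\times\mathbb T^a\times\mathbb R^c$. Here $X$ is the product of a Euclidean space and the parallelizable manifold $G=SO(3)\times\mathbb T^a$, with $d>2\dim G$. A Whitney embedding of $G$ in $\mathbb R^d$ has a stably trivial normal bundle of rank greater than $\dim G$. This bundle is trivial, so a tubular neighborhood is diffeomorphic to $X$.

### D. Rollout without Re-Embedding

Resetting the fiber after each step is the non-symplectic operation in CaLiSym. Removing it does not restrict the visible dynamics of an autonomous system.

**Theorem 4.** *Let $K\subset\mathbb R^d$ be compact, let $f:K\to K$ be continuous, and let $\varepsilon>0$. There is a smooth autonomous Hamiltonian on $T^*\mathbb R^d$ with complete flow $\varphi^t$ such that*
$$|\pi\varphi^k(x,0)-f^k(x)|<\varepsilon\qquad\text{for all }x\in K\text{ and all integers }k\ge0 .$$
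*For each finite $T$, the iterates of a single GRB-SympNet satisfy the same estimate for $0\le k\le T$.*

*Proof.* For each $k\ge1$, apply Theorem 1 to the straight homotopy from the inclusion to $f^k$. This gives a symplectomorphism $\Psi_k$, compactly supported in $\{|\zeta|<1/2\}$, with $|\pi\Psi_k(x,0)-f^k(x)|<\varepsilon/2$ on $K$.

Let $\tau^t$ be translation by $t$ in $\zeta_1$, which is the flow of $-b_1$. The maps $\tau^k\Psi_k\tau^{-k}$ have disjoint, locally finite supports. They therefore combine into a symplectomorphism $\Psi$ that fixes the zero section pointwise. The Hamiltonian $-b_1\circ\Psi^{-1}$ has the complete flow $\varphi^t=\Psi\tau^t\Psi^{-1}$, and
$$\varphi^k(x,0)=\Psi\tau^k(x,0)=\tau^k\Psi_k(x,0).$$
Since $\pi\tau^k=\pi$, the first claim follows.

For a finite horizon, cut off the Hamiltonian outside a large ball. Then use Appendix B to approximate $\varphi^1$ on a compact neighborhood of the first $T$ iterates of $K\times\{0\}$. ∎

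In this construction, the fiber coordinate drifts to infinity as $k\to\infty$.

### E. Limits of Universality

Symplecticity does constrain derivatives. Corank-two singularities have codimension four for general maps and codimension three for Lagrangian projections [18]. The next theorem turns this classical difference into an explicit obstruction, even when the output ports are unrestricted.

Assume that $N\ge M+4$, and put $r=M+2$. Split the state as $x=(u,v)\in\mathbb R^2\times\mathbb R^{N-2}$. Write $w=(u,e)\in\mathbb R^r$, and let $v'$ consist of the first $r$ entries of $v$. Define
$$f(x,e)=\big(\tfrac12|w|^2,\ v'\cdot w,\ v\big).\tag{5}$$

**Theorem 5.** *Let $N\ge M+4$, and let $\mathbb B$ be the closed unit ball of $\mathbb R^{N+M}$. For every $C^1$ symplectic map defined near $\mathbb B\times\{0\}$, the predictor (2) and the transition (5) satisfy*
$$\max_{\mathbb B}\|D\widehat f-Df\|>\tfrac14$$
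*in the operator norm. In particular, the realization assumption of [1] fails on a nonempty $C^1$-open set of transitions.*

*Proof.* Suppose that the maximum is at most $1/4$. Put $\iota=\Phi(\cdot,0)$ and write $\widehat f=(g_1,g_2,g_v)$. Then $\|\partial_wg_v\|\le1/4$ and $\|\partial_vg_v-I\|\le1/4$. Thus $Dg_v$ is onto. In the coordinates $(w,v)$, its kernel is parametrized by
$$E\eta=(\eta,T\eta),\qquad T=-(\partial_vg_v)^{-1}\partial_wg_v,\qquad\|T\|\le\tfrac13 .$$

The base components of $D\iota\,E$ in the $v$-directions vanish. Delete these components and their conjugate fiber components. What remains is a base block $A$ and a fiber block $B$, both continuous $r\times r$ matrices on $\mathbb B$. Since $\iota$ is Lagrangian, $A^\top B$ is symmetric.

The blocks have no common kernel. If $A\eta=B\eta=0$, then $D\iota\,E\eta$ has only fiber components conjugate to $v$. It is $\Omega$-orthogonal to the image of $D\iota$, so these components annihilate the image of $Dg_v$. They must vanish, and hence $\eta=0$.

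Consequently $P=A^\top A+B^\top B$ is positive definite, and $(A+iB)P^{-1/2}$ is unitary. Let $A_j,B_j$ denote rows, with the inner product $\langle\cdot,\cdot\rangle$ defined by $P^{-1}$. Orthonormality of the rows of the unitary matrix gives
$$\langle A_1,B_2\rangle=\langle B_1,A_2\rangle,\qquad \langle A_1,A_1\rangle+\langle B_1,B_1\rangle=1.\tag{6}$$

For $t\ne0$, the map
$$V_t=(A_1+tB_2,\ A_2-tB_1):\mathbb B\to\mathbb R^{2r}$$
has no zero. At a zero, the first identity in (6) would give $-t\langle B_2,B_2\rangle=t\langle B_1,B_1\rangle$. Then $B_1=B_2=A_1=0$, contradicting the second identity.

On the other hand, $A_j=Dg_j\,E$ for $j=1,2$. Using (5), $\|E\|\le4/3$ and $|w|\le1$, we obtain
$$|A_1-w|\le\tfrac13,\qquad |A_2-v'|\le\tfrac23 .$$
Restrict to the unit ball in the variables $y=(w,v')$, with the other coordinates zero. There $|V_0(y)-y|\le\sqrt5/3<1$. For small $t\ne0$, the map $y\mapsto y-V_t(y)$ therefore sends this ball into itself. Brouwer's theorem gives a zero of $V_t$, a contradiction. ∎

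The dimension condition holds for both the quadrotor of [1], where $(N,M)=(12,6)$, and its quadruped, where $(N,M)=(36,30)$.

Finally, the lifted dimension cannot be reduced in general, even if symplecticity is abandoned. The case $N=2$ below is due to Hwang [8], and the double covers we use are familiar from the theory of projected embeddings [19].

**Proposition 6.** *For $N\in\{2,4,8\}$, there are a compact set $K\subset\mathbb R^N$, a continuous map $f:K\to\mathbb R^N$ and $\rho>0$ such that no continuous injection $F=(g,k):K\to\mathbb R^N\times\mathbb R^{N-1}$ satisfies $|g-f|<\rho$.*

*Proof.* The space $\mathbb{RP}^{N-1}$ is parallelizable. By Hirsch's theorem [10], it immerses in $\mathbb R^N$ with trivial normal bundle. Thicken the immersion to a local diffeomorphism $j:\mathbb{RP}^{N-1}\times(-1,1)\to\mathbb R^N$. On $K=\{3/2\le|x|\le5/2\}$, put $f(x)=j([x],|x|-2)$.

For small $\rho$, local inversion gives a continuous map $a:S^{N-1}\times\mathbb B^N_\rho\to K$ with
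$$f(a(u,v))=f(2u)+v,\qquad |a(u,v)-2u|<\tfrac12 .$$
If $F$ existed, the map
$$W(u,v)=F(a(u,v))-F(a(-u,-v))$$
would be odd and nowhere zero. Since $f$ is even, its first $N$ components would differ from $2v$ by less than $2\rho$.

For $|v|=\rho$ and $0\le t\le1$, extend it by $W(tu,v)=tW(u,v)+(1-t)(2v,0)$. The extension is also nowhere zero. We obtain an odd map from $\partial(\mathbb B^N_1\times\mathbb B^N_\rho)\cong S^{2N-1}$ to $\mathbb R^{2N-1}\setminus\{0\}$, contradicting the Borsuk–Ulam theorem. ∎

### F. Summary

On compact subsets of Euclidean space, the uniform closure of the lifted predictors is the whole space of continuous transitions. On a Euclidean open set, Hamiltonian lifts retain one constraint, the homotopy class. In the dimensions of Theorem 5, the same model class fails to be dense once first derivatives are measured.

## VI. Conclusion

The doubled phase space of CaLiSym is sufficient for arbitrary continuous dynamics on compact sets, including transitions that merge states. The uniform approximation conclusion of [1] therefore holds without its realization assumption, although that assumption can fail on an open set of smooth systems.

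This also limits what can be inferred from the architecture alone. Every continuous transition is approximated, whether stable or unstable, so exact symplecticity of the lift cannot by itself certify stability or passivity of the predictions. An explanation of the empirical gains must use further information, such as network size, regularity or training.

Two questions remain open here. The nested coils and exponential rescalings give no useful size estimate, and we do not know the true cost of representing a non-invertible map. The proof also uses the freedom to let coils enter through the boundary of a cube, so it does not decide whether Theorem 3 holds on closed manifolds.

## Appendix A: Extension of Lagrangian Isotopies

We include the standard argument in the parametrized form used above.

**Lemma.** *Let $C\subset\operatorname{int}C'$ be cubes. Let $\iota_{\theta,s}:C'\to T^*\mathbb R^n$, $(\theta,s)\in\Theta\times[0,1]$, be a smooth family of Lagrangian embeddings with $\iota_{\theta,0}(x)=(x,0)$. There is a smooth family of Hamiltonian isotopies with $\Phi_{\theta,s}(x,0)=\iota_{\theta,s}(x)$ for $x\in C$.*

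*Proof.* Suppress the parameters and put $\sigma_x=\Omega(\partial_s\iota(x),\cdot)$. The one-form $\sigma\circ D\iota$ on $C'$ has exterior derivative $\partial_s(\iota^*\Omega)=0$. Let $k$ be its primitive with $k(0)=0$.

Let $J$ be the canonical symplectic matrix. Since $\iota$ is Lagrangian, $JD\iota$ frames its normal bundle. By compactness, the map
$$(x,\nu)\mapsto\iota(x)+JD\iota(x)\nu$$
is an open embedding of $\operatorname{int}C'\times\{|\nu|<\rho\}$, for one $\rho>0$ and all parameters. Choose a compactly supported cutoff $\chi$ on this domain, equal to one near $C\times\{0\}$. Define
$$H\big(\iota(x)+JD\iota(x)\nu\big)=\chi(x,\nu)\big(k(x)+\sigma_x(JD\iota(x)\nu)\big),$$
and extend by zero. This function is compactly supported and smooth in all variables.

At $\iota(x)$, for $x\in C$, its differential agrees with $\sigma_x$ in both tangent and normal directions. Hence $X_H(\iota(x))=\partial_s\iota(x)$, and uniqueness of trajectories proves the claim. ∎

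## Appendix B: Approximation by GRB-SympNets

A GRB-SympNet [1] is a composition of exact flows of Hamiltonians $k(AP+BQ)$ in canonical coordinates $(Q,P)$. Here $A,B\in\mathbb R^{m\times d}$ satisfy $AB^\top=BA^\top$, and $k$ is a tensor-product spline plus a smooth term, which we set to zero. The following is Tapley's splitting argument [4], applied to these layers.

**Lemma.** *Fix $1\le m\le d$ and a spline degree at least three. On every compact set, the time-one map of a Hamiltonian isotopy of $T^*\mathbb R^d$ is a uniform limit of GRB-SympNets.*

*Proof.* Work in a ball whose interior contains all the relevant trajectories. Freeze the Hamiltonian on short time intervals, and approximate each frozen Hamiltonian in $C^2$ by a polynomial. By Gronwall's inequality, the resulting change in the time-one map can be made arbitrarily small.

By polarization, each polynomial is a finite sum of functions $k(\ell(Z))$, with $\ell$ linear and $k$ a univariate polynomial. The Lie–Trotter formula approximates its flow by compositions of the flows
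$$Z\longmapsto Z+h\,k'(\ell(Z))\,X_\ell .$$
Each of these is a generalized-ridge layer in which only the first rows of $A$ and $B$ are nonzero, so $AB^\top$ is symmetric. Since $\ell$ is arbitrary, the linear symplectic change between $(b,\zeta)$ and $(Q,P)$ has no effect on this class.

Finally, approximate each of the finitely many functions $k$ in $C^1$ by a spline on a sufficiently large interval. On their knot box, tensor-product spline spaces contain the splines that depend only on the first variable. Continuity of finite composition completes the proof. ∎
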